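# When Factors Absorb Clusters: A Sharp Limit on Mixture Model Selection by Counting Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimensions, the Bayesian information criterion (BIC) often selects too few components for a mixture of factor analyzers. This is usually blamed on the size of its penalty. We show that, when the component means are affinely dependent, there is a dimension beyond which no size of penalty works: every candidate with the right number of components is beaten by one with fewer components, fewer parameters and a higher maximized likelihood. For common loadings and isotropic noise, sample size $n$ and separation $\Delta$, the threshold is exactly $p\sim n(\gamma^*\log\Delta)^2$, where $\gamma^*$ is an explicit affine invariant of the means. Below the threshold, an explicit penalty is consistent. Above it, we find the largest number of components that a parameter-counting criterion can select. In very high dimensions this is the Cayley number of the means, which is also the limit of the AIC and the BIC. The LASSO-penalized BIC can fail in the same way as the BIC. Consistency is restored by charging more for a factor than for a component.

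## 1 Introduction

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be modelled by a mixture of $G$ factor analyzers with $q$ factors. The log-likelihood is
$$
\ell(\vartheta)=\sum_{i=1}^n\log\sum_{g=1}^G\pi_g\,\phi(\mathbf x_i\mid\mu_g,\Lambda_g\Lambda_g'+\Psi_g),
$$
where $\Lambda_g$ is $p\times q$ and $\Psi_g$ is diagonal. Constraints on these matrices give the parsimonious Gaussian mixture models (PGMMs) of McNicholas and Murphy (2008). The pair $(G,q)$ is usually chosen to maximize
$$
2\hat\ell-c_n\rho, \tag{1}
$$
where $\hat\ell$ is the maximized log-likelihood and $\rho$ counts the free parameters. The BIC has $c_n=\log n$, and the Akaike information criterion (AIC) has $c_n=2$.

Bhattacharya and McNicholas (2014a) observed that the BIC underestimates $G$ when $p$ is large. They attributed this to the growth of the penalty and proposed a LASSO-penalized BIC (LPBIC). Their simulation has a feature on which they do not comment: its three means, $-5.5\cdot\mathbf 1$, $2\cdot\mathbf 1$ and $3\cdot\mathbf 1$, lie on a line. Three means cost $3p$ parameters, whereas the whole line, described by one mean and one factor, costs $2p$. This suggests a question. *When factors can stand in for components, does any penalty on the number of parameters recover the number of components? If none does, what is being estimated?*

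For fixed $p$, the BIC is consistent for the order of a mixture under regularity conditions (Keribin, 2000). Nguyen and Nguyen (2025) weaken these conditions by enlarging the penalty slightly, and Nguyen and Hirose (2026) treat factor analysis. For a single component and $p$ proportional to $n$, Bai, Choi and Fujikoshi (2018) give conditions under which the AIC and BIC find the number of factors. Hu et al. (2020) and Chakraborty et al. (2020) relax these conditions by tuning $c_n$ to the edge of the noise spectrum, an idea also used by Bunea, She and Wegkamp (2011). In these settings, a strong signal and a suitable penalty give consistency. The theorem of Bhattacharya and McNicholas (2014a) compares parameter values near the truth. Its adaptive LASSO sequel (2014b) takes $G$ to be known or separately estimated.

It is classical that latent classes and latent factors can produce the same covariance matrix (Bartholomew, 1987). Lubke and Neale (2006) study by simulation whether likelihoods distinguish them. Chandra, Canale and Dunson (2023) show that Bayesian clusterings can degenerate as $p\to\infty$ with $n$ fixed. Closest to our setting, Liu et al. (2026) separate clusters from common factors in high dimensions by a spectral method that allows dependent means. To our knowledge, no earlier work determines what likelihood criteria select in this situation, or shows that all parameter-counting penalties fail together.

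We answer both questions. Suppose that the squared separation of the clusters is of order $p$, as in the simulation above. Then one constant $\gamma^*$, computed from the affine dependencies among the means, gives three sharp thresholds.

| Criterion | Dimension at which underestimation begins |
|---|---|
| BIC | $p\sim\gamma^*n$ |
| AIC | $p\sim\gamma^*n\log n$ |
| Best possible penalty on $\rho$, even if data-dependent | $p\sim\frac14(\gamma^*)^2n\log^2n$ |

Section 2 sets up the model and the geometry of the means. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. The expansion of the likelihood and the proofs are in the appendices.

## 2 Method

We work with the PGMM having $\Lambda_g=\Lambda$ and $\Psi_g=\psi I$, known as CCC. The candidates are the pairs $(G,q)$ with $G\ge1$, $q\ge0$ and $G+q\le M$, for a fixed $M$. Write $\hat\ell(G,q)$ for the supremum of the log-likelihood. The parameter count is
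$$
\rho(G,q)=(G+q)p+G-q(q-1)/2. \tag{2}
$$
For fixed $G+q$, it is strictly increasing in $G$.

A candidate is **dominated** if another has strictly larger $\hat\ell$ and strictly smaller $\rho$. A selection rule is **monotone** if it never selects a dominated candidate. Maximizing $2\hat\ell-\operatorname{pen}(\rho)$ is a monotone rule whenever $\operatorname{pen}$ is nondecreasing, however it depends on the data or on the true parameters.

The data come from a CCC model with $K$ components and $q_0$ factors, where $K+q_0\le M$:
$$
\mathbf x_i=\mathbf b+\sigma(\Delta U\mathbf y_i+\mathbf e_i),\qquad \mathbf y_i=\nu_{z_i}+B\mathbf u_i\in\mathbb R^{D}. \tag{3}
$$
The labels $z_i\in\{1,\dots,K\}$, factors $\mathbf u_i\sim N(0,I_{q_0})$ and errors $\mathbf e_i\sim N(0,I_p)$ are independent, and $P(z_i=k)=\pi_k^0>0$. The matrix $U$ has orthonormal columns, $B$ has rank $q_0$, and $\Delta$ measures separation in units of the noise. Put $d=D-q_0$. Let $a_k\in\mathbb R^d$ be the projection of $\nu_k$ on the orthogonal complement of the columns of $B$. When $q_0=0$, the $a_k$ are simply the rescaled means.

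For a partition $\mathcal P$ of $\{1,\dots,K\}$ with $|\mathcal P|$ blocks, define
$$
r(\mathcal P)=\dim\operatorname{span}\{a_k-a_l: k,l\text{ in the same block}\},\qquad s(\mathcal P)=K-|\mathcal P|-r(\mathcal P).
$$
Merging the components within each block requires $r(\mathcal P)$ extra factors and saves about $s(\mathcal P)p$ parameters. Clearly $s(\mathcal P)\ge0$.

The affine functions on $\mathbb R^d$ that are constant on each block form a space of dimension $d+1-r(\mathcal P)$. If the $a_k$ affinely span $\mathbb R^d$, this space embeds in $\mathbb R^{|\mathcal P|}$. Hence $s(\mathcal P)\le K-d-1$, with equality exactly when the indicator of every block is an affine function of $a_k$. We call such a partition *Cayley*, after the Cayley configurations of Gelfand, Kapranov and Zelevinsky (1994). The one-block partition is always Cayley.

The **Cayley number** $\kappa$ is the largest number of blocks in a Cayley partition. Equivalently, it is the largest $G$ for which an affine map sends $\{a_k\}$ onto the $G$ vertices of a simplex.

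For $0\le\gamma<\infty$, call a partition *$\gamma$-optimal* if it maximizes $\gamma s-r$. Call it *$\infty$-optimal* if it is Cayley with $\kappa$ blocks. Let $G^*(\gamma)$ be the largest number of blocks in a $\gamma$-optimal partition, and put
$$
\gamma^*=\min\{r(\mathcal P)/s(\mathcal P):s(\mathcal P)>0\}.
$$
For distinct $a_k$ this constant is positive. It is finite exactly when the $a_k$ are affinely dependent.

## 3 Asymptotic Properties

### 3.1 Properties

We make two assumptions throughout.

**I.** The quantities $K\ge2$, $q_0\ge0$, $\pi_k^0$, $\nu_k$ and $B$ are fixed. The $a_k$ are distinct and affinely span $\mathbb R^d$.

**II.** We have $n,p,\Delta\to\infty$, with $p/n=o(\Delta^2)$ and $\Delta^2=O(p)$.

The quantities $\mathbf b$, $\sigma$ and $U$ may vary freely with $n$. Write
$$
t=n\log\Delta^2.
$$

**Lemma 1.** *For all $\gamma\in[0,\infty]$, we have $\kappa\le G^*(\gamma)\le K$. Moreover, $G^*(\gamma)=K$ if and only if $\gamma\le\gamma^*$, and $G^*(\gamma)=\kappa$ if $\gamma>d$. If $\mathcal P^\circ$ is $\gamma$-optimal and $s(\mathcal P)>s(\mathcal P^\circ)$, then $|\mathcal P|<|\mathcal P^\circ|$.*

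The first theorem constrains all monotone rules at once.

**Theorem 1.** *Suppose that $p/n\to\infty$ and $2\sqrt{np}/t\to\beta\in[0,\infty]$. With probability tending to one, every candidate with $G>G^*(\beta)$ is dominated.*

The second identifies the model selected by (1).

**Theorem 2.** *Put $\xi=(c_n-1)p$. Suppose that*
$$
\liminf\frac{\xi}{\sqrt{np}}>2,\qquad n+\frac pn=o(\xi),\qquad \xi=o(n\Delta^2),\qquad \frac{\xi}{t}\to\gamma\in[0,\infty].
$$
*With probability tending to one, (1) selects $(|\mathcal P|,\,q_0+r(\mathcal P))$ for a $\gamma$-optimal partition $\mathcal P$. In particular, it selects $(K,q_0)$ if $\gamma<\gamma^*$, fewer than $K$ components if $\gamma>\gamma^*$, and exactly $\kappa$ components if $\gamma>d$. Adding terms of order $O(n)$ to the criterion does not change these conclusions.*

**Corollary.** *Under the hypotheses of Theorem 1, the following hold with probability tending to one.*

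**Part a.** *If $\beta>\gamma^*$, every monotone rule selects fewer than $K$ components.*

**Part b.** *If $\beta<\gamma^*$, then (1) with*
$$
c_n=1+(2+\epsilon)\sqrt{n/p} \tag{4}
$$
*selects $(K,q_0)$, for any fixed $\epsilon>0$ with $(1+\epsilon/2)\beta<\gamma^*$.*

**Part c.** *For all but finitely many $\beta<\infty$, the choice (4) with small enough $\epsilon$ selects exactly $G^*(\beta)$ components. For $\beta=\infty$, the AIC does so.*

The boundary $\beta=\gamma^*$ is $p\sim n(\gamma^*\log\Delta)^2$. Thus, for dependent means, a monotone rule needs separation exponential in $\sqrt{p/n}$.

The mechanism is as follows. Describing a discrete direction of variation by a Gaussian factor lowers $2\hat\ell$ by about $t$. The parameters saved by merging can then be spent on factors that fit only noise. Such a factor raises $2\hat\ell$ by about $p+2\sqrt{np}$, because it can choose its scores. A true component mean, whose members are dictated by the signal, gains only about $p$ from the noise. The exchange is therefore profitable when $2s\sqrt{np}>rt$.

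### 3.2 Choice of penalty

Theorem 2 applies to the BIC whenever
$$
n=o(p\log n),\qquad p\log n=o(n\Delta^2), \tag{5}
$$
with $\gamma=\lim p\log n/t$. It applies to the AIC whenever $p/n\to\infty$, with $\gamma=\lim p/t$. Taking $\Delta^2\asymp p$, these facts and the Corollary give the table in Section 1.

The maximized likelihoods still determine $K$. It is the parameter count that discards the information, by treating a factor and a component alike.

**Theorem 3.** *Under (5), the criterion $\mathrm{BIC}-Mqp\log n$ selects $(K,q_0)$ with probability tending to one.*

We next consider the LPBIC. Let $\tilde\vartheta$ maximize $\ell(\vartheta)-n\lambda_n\sum_g\pi_g\|\mu_g\|_1$, with all $\tilde\pi_g>0$. Then
$$
\mathrm{LPBIC}=2\ell(\tilde\vartheta)-\tilde\rho\log n-\frac{2n\lambda_n}{G}\sum_{\tilde\mu_{gj}\ne0}\left\{|\tilde\mu_{gj}|+\frac{\tilde\Sigma_{jj}}{|\tilde\mu_{gj}|}-\operatorname{sign}\tilde\mu_{gj}\right\}.
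$$
Here $\tilde\rho$ is $\rho$ minus the number of zero mean coordinates. We take the inverse unit information for a component mean to be the fitted covariance matrix $\tilde\Sigma$. Bhattacharya and McNicholas (2014a) use $\lambda_n=1/p$.

**Proposition 1.**

**Part a.** *Suppose that $0\le\lambda_n\le1/p$ and every data entry lies in $[h,2h]$, where $h=1/(54M)$. Then $|\mathrm{LPBIC}-\mathrm{BIC}|\le Cn$ for every candidate, with $C$ an absolute constant.*

**Part b.** *Suppose that $q_0=0$, (5) holds, and $p\log n/t\to\gamma>\gamma^*$. Add to the candidates a fixed finite list of PGMMs with any covariance structures, fitted subject to $\Psi_g\succeq\psi_0\sigma^2I$ for a fixed $\psi_0>0$. With probability tending to one, the BIC still selects fewer than $K$ components.*

Any data set can be moved into $[h,2h]$ by a common change of origin and units, which leaves BIC differences unchanged. After this change, Theorem 2 gives the LPBIC the same limits as the BIC. Any advantage the LPBIC has against this failure must therefore depend on the origin and units of measurement.

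## 4 Examples

### 4.1 Collinear means

For $K\ge3$ collinear points, every partition other than the one into singletons has $r=1$. Hence $\gamma^*=1/(K-2)$ and $\kappa=1$. For three components with $\Delta^2\asymp p$, the BIC fails beyond $p\sim n$, and every monotone rule selects a single component beyond $p\sim\frac14n\log^2n$.

In the simulation of Bhattacharya and McNicholas (2014a), with $n=100$, the BIC selects three components at $p=100$ and two at $p=250$ and $p=500$. That experiment has unequal covariance matrices, so it lies outside (3).

### 4.2 Generic means in a subspace

Take $K\ge d+2$ generic points in $\mathbb R^d$. Then $r(\mathcal P)=\min(d,K-|\mathcal P|)$, so
$$
\gamma^*=\frac{d}{K-d-1},\qquad\kappa=1.
$$
As $\gamma$ crosses $\gamma^*$, the selected number of components drops directly from $K$ to one.

### 4.3 Additive traits

Three binary traits with additive, linearly independent effects place the means at the vertices of a cube. An $r$-dimensional affine subspace contains at most $2^r$ vertices, because some $r$ coordinates determine its points. The best pairs $(r,s)$ are therefore $(0,0)$, $(1,3)$, $(2,4)$ and $(3,4)$. Criterion (1) selects eight components for $\gamma<1/3$, four for $1/3<\gamma<1$, and two for $\gamma>1$. In the last case, one trait is reported as clusters and the other two as factors.

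## 5 Discussion

With affinely dependent means, underestimation has two regimes. In the first, the BIC penalty is too large and a lighter penalty cures the problem. In the second, the true model is worse than a competitor in both fit and parameter count, and components must be priced differently from factors.

Our results concern global maxima of the likelihood and isotropic Gaussian noise, and they leave the boundary $\beta=\gamma^*$ undecided. Theorem 1 is proved for CCC candidates. These remain dominated in any larger list, but models with other covariance structures are treated only in Proposition 1, Part b. Criteria that use more than $(\hat\ell,\rho)$ need not be monotone. In particular, we make no claim about the LPBIC for centred data with sparse means.

A natural next case is the model of Baek, McLachlan and Flack (2010), which confines the means to a fitted subspace. There, an additional dependent mean no longer costs $p$ parameters.

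## Appendix A. Expansion of the Maximized Likelihood

We write $c,C$ for positive constants that may change from line to line, and $\varepsilon_n$ for any term of size $O(n)+o(\sqrt{np})$. The orthogonal projection on a subspace $H$ is $P_H$. Unmarked matrix norms are operator norms. Assumption II gives
$$
n=o(t),\qquad t+p+\sqrt{np}=o(n\Delta^2),\qquad n\Delta^2=O(np).
$$

### A.1 Reduction to deterministic sequences

Translations, rotations and rescalings preserve differences of $\hat\ell$. We may therefore take $\mathbf b=0$ and $\sigma=1$, and write the data matrix as
$$
X=[\Delta Y+E_1,\ E_2],
$$
where $Y$ has rows $\mathbf y_i'$ and $E=[E_1,E_2]$ is standard Gaussian. Put $W=E_2E_2'-pI$ and $C_k=\{i:z_i=k\}$. We use the following subspaces of $\mathbb R^n$, all independent of $E$.

- $L_0$ consists of the vectors $(\alpha_{z_i}+w'\mathbf u_i)_{i\le n}$, for $\alpha\in\mathbb R^K$ and $w\in\mathbb R^{q_0}$.
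- $H_{\mathcal P}$ is spanned by the columns of $Y$ and the block indicators, that is, the indicators of $\bigcup_{k\in J}C_k$ for $J\in\mathcal P$.
- $L$ is spanned by $\mathbf 1$ and the columns of $Y$.

Thus $L\subset H_{\mathcal P}\subset L_0$. Call a sequence of realizations *regular* if $p/n$ converges in $[0,\infty]$ and the following hold.

**(R1)** For each $k$, $|C_k|/n\to\pi_k^0$, and the empirical law of $\{\mathbf u_i:i\in C_k\}$ tends to $N(0,I)$ weakly and in second moments.

**(R2)** $\|E_1\|_F^2=O(n)$ and $\|E_2\|_F^2=np+o(n\sqrt p)$.

**(R3)** $\|W\|\le2\sqrt{np}+\varepsilon_n$ and $\|P_{L_0}WP_{L_0}\|=o(\sqrt{np})$.

**(R4)** The $M$ largest eigenvalues of the compression of $W$ to $L_0^\perp$ are at least $2\sqrt{np}-\varepsilon_n$.

**(R5)** For large $n$, every vector $v=(I-P_{H_{\mathcal P}})\mathbf 1_S$, for any $\mathcal P$ and any $S\subset\{1,\dots,n\}$, satisfies
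$$
v'Wv\le(1.7\sqrt{np}+1.4n)\|v\|^2.
$$

Each condition holds in probability along any subsequence on which $p/n$ converges. Conditions (R1), (R2) and the second part of (R3) follow from the law of large numbers and Chebyshev's inequality.

For the first part of (R3), the singular values of an $n\times p'$ standard Gaussian matrix are at most $\sqrt{p'}+\sqrt n+x$ and, if $p'\ge n$, at least $\sqrt{p'}-\sqrt n-x$, with probability at least $1-2\mathrm e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=n^{1/4}$, and use $W\succeq-pI$ when $p=O(n)$.

Condition (R4) also follows from $W\succeq-pI$ when $p=O(n)$. When $p/n\to\infty$, the spectral distribution of the compression, divided by $\sqrt{np}$, tends to the semicircle law on $[-2,2]$ (Bai and Yin, 1988), which gives (R4).

For (R5), use $P(\chi^2_{p'}\ge p'+2\sqrt{p'x}+2x)\le \mathrm e^{-x}$ (Laurent and Massart, 2000) with $x=0.7n$. A union bound over the $2^n$ sets applies because $\log2<0.7$, and $2\sqrt{0.7}<1.7$. This is the usual first-moment comparison between binary and spherical maxima of a random quadratic form.

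Every subsequence therefore has a further subsequence that is almost surely regular. Consequently, an assertion that holds eventually along every regular sequence holds with probability tending to one. **From now on we fix a regular sequence**, on which constants may depend.

### A.2 Geometry of a labelling

By (R1), the map $(\alpha,w)\mapsto n^{-1/2}(\alpha_{z_i}+w'\mathbf u_i)_i$ has singular values bounded away from zero and infinity. The preimages of $L$ and $H_{\mathcal P}$ are fixed subspaces. It follows that
$$
\dim H_{\mathcal P}=|\mathcal P|+q_0+r(\mathcal P),\qquad m_0:=\dim L=D+1.
$$
It also follows that each unit vector of $H_{\mathcal P}$ is a combination of its spanning vectors with coefficients $O(n^{-1/2})$. Finally, a partition that is not Cayley has a block indicator at distance at least $c\sqrt n$ from $L$.

We need two more consequences of (R1). First, if $S\subset C_k$ and $\liminf|S|/n>0$, then
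$$
\sum_{i\in S}(\alpha+w'\mathbf u_i)^2\ge cn(\alpha^2+\|w\|^2)\quad\text{for all }\alpha\in\mathbb R,\ w\in\mathbb R^{q_0}. \tag{6}
$$
Otherwise, a convergent subsequence of unit vectors $(\alpha,w)$ would have a limit for which $\{\mathbf u:\alpha+w'\mathbf u=0\}$ has positive Gaussian measure. Second, if $S$ is nonempty and $|S|=o(n)$, then the Cauchy–Schwarz inequality and uniform integrability give
$$
\|P_{L_0}\mathbf 1_S\|^2\le\frac{C|S|}{n}\sum_{i\in S}(1+\|\mathbf u_i\|^2)=o(|S|). \tag{7}
$$

A *labelling* is a partition of the observations into nonempty sets $S_1,\dots,S_G$. Let $Z$ be the span of their indicators. Suppose that every $|S_g\cap C_k|/n$ converges, and join $g$ to $k$ when the limit is positive. The connected components of this bipartite graph induce a partition $\mathcal P$ of $\{1,\dots,K\}$. Every $k$ has a neighbour, so $|\mathcal P|\le G$.

**Lemma 2.**

(a) *Each block indicator of $\mathcal P$ is within $o(\sqrt n)$ of $Z$.*

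(b) *On a subspace $\mathcal V\subset\mathbb R^D$ of dimension $q_0+r(\mathcal P)$, we have $\|(I-P_Z)Yw\|^2\ge cn\|w\|^2$.*

(c) *If $|\mathcal P|<G$, then $\operatorname{dist}(\mathbf 1_{S_g},L_0)\ge c\|\mathbf 1_{S_g}\|$ for some $g$.*

(d) *If $G>\kappa$, then $\operatorname{dist}(\mathbf 1_{S_g},L)\ge c\|\mathbf 1_{S_g}\|$ for some $g$.*

*Proof.* (a) A block differs in $o(n)$ observations from the union of the sets $S_g$ adjacent to it.

(b) Let $\mathcal V$ be spanned by the columns of $B$ and the within-block differences $\nu_k-\nu_l$. For any numbers $\theta_g$, summing (6) over the edges gives
$$
\sum_g\sum_{i\in S_g}(w'\mathbf y_i-\theta_g)^2\ge cn\sum_{g\sim k}\{(w'\nu_k-\theta_g)^2+\|B'w\|^2\}.
$$
By following paths in the graph, the last sum is at least a constant times $\|B'w\|^2+\sum\{w'(\nu_k-\nu_l)\}^2$, where $k,l$ range over pairs in the same block. This form is positive definite on $\mathcal V$.

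(c) Either some $g$ has no neighbour, or some $k$ has two neighbours $g,g'$. In the first case, apply (7). In the second, apply (6) on $S_g\cap C_k$ and $S_{g'}\cap C_k$. The squared distance from $\mathbf 1_{S_g}$ to any element of $L_0$ is then at least $cn\{(\alpha_k-1)^2+\alpha_k^2\}\ge cn/2$.

(d) By (c), we may assume that $|\mathcal P|=G$. Each block indicator is then within $o(\sqrt n)$ of a single $\mathbf 1_{S_g}$. Since $G>\kappa$, the partition is not Cayley, so one of these indicators is at distance at least $c\sqrt n$ from $L$. ∎

### A.3 The expansion

For $\Sigma=\psi(I+\Gamma\Gamma')$, completing the square gives
$$
-2\log\phi(\mathbf x\mid\mu,\Sigma)=p\log(2\pi\psi)+\log\det(I+\Gamma'\Gamma)+\psi^{-1}\min_v\{\|\mathbf x-\mu-\Gamma v\|^2+\|v\|^2\}.
$$
A *fit* for $(G,q)$ consists of a labelling, means $\mu_g$, a $p\times q$ matrix $\Gamma$, and an $n\times q$ matrix $V$ with rows $v_i'$. Let $N$ have rows $(\mu_g+\Gamma v_i)'$ for $i\in S_g$, and put
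$$
R=\|X-N\|_F^2+\|V\|_F^2,\qquad \Phi=-np\log\frac{2\pi\mathrm eR}{np}-n\log\det(I+\Gamma'\Gamma).
$$
A mixture density is at most its largest component density. With equal weights, it is at least $1/G$ times that density. Optimizing over $\psi$ therefore gives
$$
2\hat\ell(G,q)=\sup_{\text{fits}}\Phi+O(n). \tag{8}
$$
Requiring nonempty sets loses nothing, because a set can be split and its mean duplicated.

Define
$$
R_m=\|E_2\|_F^2-mp-\operatorname{tr}(P_LW),\qquad A_m=-np\log\frac{2\pi\mathrm eR_m}{np}.
$$
By (R2) and (R3), $R_m=np+O(p+n\sqrt p)$, and so
$$
A_m=A_{m_0}+(m-m_0)p+O(p/n+\sqrt p). \tag{9}
$$
For a candidate with $m=G+q$, put
$$
\Pi(G,q)=\{\mathcal P:|\mathcal P|\le G,\ q_0+r(\mathcal P)\le q\},
$$
$$
j(\mathcal P)=m-\dim H_{\mathcal P}=m-K-q_0+s(\mathcal P),
$$
$$
T_m(\mathcal P)=A_m+2j(\mathcal P)\sqrt{np}-\{q_0+r(\mathcal P)\}t.
$$

**Proposition 2.** *The following hold for large $n$.*

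(a) *If $\Pi(G,q)$ is empty, then $2\hat\ell(G,q)\le A_m-cn\Delta^2$.*

(b) *Otherwise,*
$$
2\hat\ell(G,q)\le\max_{\mathcal P\in\Pi(G,q)}\left[T_m(\mathcal P)-0.3\sqrt{np}\;\mathbb 1\{|\mathcal P|<G\}\right]+\varepsilon_n.
$$

(c) *If $\mathcal P\in\Pi(G,q)$ and $|\mathcal P|=G$, then $2\hat\ell(G,q)\ge T_m(\mathcal P)-\varepsilon_n$.*

(d) *If $m=m_0$ and $\Pi(G,q)$ is nonempty, then $2\hat\ell(G,q)=A_{m_0}-qt+O(n)$.*

(e) *If $m<m_0$ and $G>\kappa$, then $2\hat\ell(G,q)\le2\hat\ell(1,m-1)-cn\Delta^2$.*

*Proof.* **Parts (a) and (b).** Choose fits within one of the supremum in (8). Let $H$ be an $m$-dimensional space containing $Z$ and the columns of $V$. It then contains the columns of $N$. Let $N_1$ consist of the first $D$ columns of $N$, and set
$$
Q=\|\Delta Y+E_1-N_1\|_F^2+\|V\|_F^2,\qquad\omega=\operatorname{tr}\{(P_H-P_L)W\}.
$$
Then $\omega=O(n+\sqrt{np})$ and
$$
R\ge Q+\|(I-P_H)E_2\|_F^2=R_m+Q-\omega. \tag{10}
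$$
It suffices to prove each upper bound along a further subsequence of an arbitrary subsequence. We may thus assume that Lemma 2 applies, with partition $\mathcal P$, and that $Q/(n\Delta^2)$ converges in $[0,\infty]$.

If this limit is positive, (10) gives
$$
\Phi\le A_m-np\log(1+c\Delta^2/p)\le A_m-cn\Delta^2,
$$
which implies the upper bounds in (a), (b) and (d). Suppose from now on that $Q=o(n\Delta^2)$, and write $r=r(\mathcal P)$ and $j=j(\mathcal P)$.

We first bound the determinant. Let $\Gamma_1$ consist of the first $D$ rows of $\Gamma$, so that $(I-P_Z)N_1=(I-P_Z)V\Gamma_1'$. For a unit vector $w\in\mathcal V$, Lemma 2(b) gives
$$
c\Delta\sqrt n\le\sqrt Q+\|E_1\|+\sqrt Q\,\|\Gamma_1'w\|.
$$
Hence $\Gamma$ has at least $q_0+r$ squared singular values of size at least $cn\Delta^2/Q$. In particular, $q\ge q_0+r$, so $\mathcal P\in\Pi(G,q)$. This proves (a). The function $x/2-(q_0+r)\log x$ is bounded below, so taking $x=Q/n$ gives
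$$
Q/2+n\log\det(I+\Gamma'\Gamma)\ge(q_0+r)t-O(n).
$$
This inequality is trivial if $q_0+r=0$. Since $Q-\omega=o(np)$, linearizing the logarithm in (10) now yields
$$
\Phi\le A_m-(q_0+r)t+(1+o(1))\omega-Q/4+O(n). \tag{11}
$$

We next bound $\omega$. We have
$$
\|(I-P_H)Y\|_F\le(\sqrt Q+\|E_1\|_F)/\Delta=o(\sqrt n). \tag{12}
$$
Together with Lemma 2(a), this shows that $\|(I-P_H)P_{H_{\mathcal P}}\|=o(1)$.

If $|\mathcal P|=G$, put $H^+=H_{\mathcal P}$. Otherwise, take $g$ from Lemma 2(c), let $v$ be the normalization of $(I-P_{H_{\mathcal P}})\mathbf 1_{S_g}$, and put $H^+=H_{\mathcal P}\oplus\mathbb Rv$. We have $\mathbf 1_{S_g}\in H$, and the normalizing constant is at least $c\|\mathbf 1_{S_g}\|$. Thus $v$ is within $o(1)$ of $H$.

In either case, $P_HH^+$ is a subspace of $H$ with the same dimension as $H^+$, and its projection matrix is $P_{H^+}+o(1)$ in operator norm. Therefore
$$
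\operatorname{tr}(P_HW)\le\operatorname{tr}(P_{H^+}W)+(m-\dim H^++o(1))\|W\|.
$$
By (R3) and (R5),
$$
\omega\le\left(2j-0.3\cdot\mathbb 1\{|\mathcal P|<G\}\right)\sqrt{np}+\varepsilon_n.
$$
Substitution in (11) proves (b).

**Part (c).** Given a labelling and an $m$-dimensional space $H\supset Z$, let $f_1,\dots,f_q$ be an orthonormal basis of $H\cap Z^\perp$. Define the *projection fit* by using the sample means of the $S_g$, with $V=\sqrt n[f_1,\dots,f_q]$ and $\Gamma=X'V/n$. Then $N=P_HX$, and Hadamard's inequality gives
$$
R=\|(I-P_H)X\|_F^2+qn,\qquad\log\det(I+\Gamma'\Gamma)\le\sum_l\log(1+\|X'f_l\|^2/n). \tag{13}
$$

Label the observations by the blocks of $\mathcal P$. Let $H$ be the sum of $H_{\mathcal P}$ and the span of the first $j$ eigenvectors in (R4). Then $R=R_m-\omega+O(n)$, with $\omega\ge2j\sqrt{np}-\varepsilon_n$.

Choose $q_0+r$ of the $f_l$ in $H_{\mathcal P}$. These satisfy $\|X'f_l\|^2=O(n\Delta^2)$. The other $j$ are orthogonal to $L$ and satisfy $\|X'f_l\|^2=O(n+p)$. Since $n\log(C+Cp/n)=\varepsilon_n$, (13) proves (c).

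**Part (d).** When $m=m_0$, every $\mathcal P\in\Pi(G,q)$ has $H_{\mathcal P}=L$, $|\mathcal P|=G$ and $q_0+r=q$. The fit just constructed has $\omega=0$ and $j=0$, which gives the lower bound.

For the upper bound, return to (11). The spaces $H$ and $L$ have the same dimension and both contain $\mathbf 1$. By (12),
$$
\|P_H-P_L\|=\|(I-P_H)P_L\|\le C\sqrt{(Q+n)/(n\Delta^2)}.
$$
Also, $\|W\|=o(n\Delta)$ by (R3) and Assumption II. Hence $\omega=o(Q+n)$, which is absorbed by the last two terms of (11).

**Part (e).** Uniformly over $m$-dimensional spaces $H$,
$$
\|(I-P_H)X\|_F^2=\Delta^2\|(I-P_H)Y\|_F^2+\|E_2\|_F^2+o(n\Delta^2). \tag{14}
$$
Let $Y_c$ be $Y$ with its columns centred. The nonzero eigenvalues of $Y_cY_c'$ are $\zeta_1\ge\dots\ge\zeta_D\ge cn$. The matrix $Y_cY_c'+\zeta_D(I-P_L)$ annihilates $\mathbf 1$ and has the same $D$ leading eigenvalues.

Take a nearly optimal fit for $(G,q)$, with its space $H\ni\mathbf 1$, and pass to a subsequence as before. The variational principle for sums of eigenvalues and Lemma 2(d) give
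$$
\operatorname{tr}(P_HY_cY_c')\le\sum_{l<m}\zeta_l-\zeta_D\operatorname{tr}\{P_H(I-P_L)\}\le\sum_{l<m}\zeta_l-cn.
$$
Now take the projection fit for $(1,m-1)$ whose space is spanned by $\mathbf 1$ and the first $m-1$ eigenvectors of $Y_cY_c'$. By (13) and (14), its value of $R$ is $O(np)$ and is smaller than that of the fit for $(G,q)$ by at least $cn\Delta^2$. Its determinant term in $\Phi$ is $O(t)$. Its value of $\Phi$ is therefore larger by at least
$$
np\log(1+c\Delta^2/p)-O(t)\ge cn\Delta^2.\qquad∎
$$

## Appendix B. Proofs of the Asymptotic Properties

**Proof of Lemma 1.** Write $s^\circ,r^\circ$ for the values at a $\gamma$-optimal partition $\mathcal P^\circ$. If $s(\mathcal P)>s^\circ$, then $\gamma$ is finite and optimality gives $r(\mathcal P)\ge r^\circ$. Since $|\mathcal P|=K-s(\mathcal P)-r(\mathcal P)$, the last assertion follows.

Apply this to a Cayley partition with $\kappa$ blocks. Either its $s$ exceeds $s^\circ$, or its $s$ equals $s^\circ$ and its $r$ is at least $r^\circ$. In both cases $|\mathcal P^\circ|\ge\kappa$.

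The partition into singletons has $r=s=0$, so it is optimal exactly when $\gamma\le\gamma^*$. It is the only partition with $r=0$, and hence is uniquely optimal when $\gamma<\gamma^*$. Finally, $0\le r\le d$. For $\gamma>d$, an optimal partition therefore first maximizes $s$ and then minimizes $r$, so it has $\kappa$ blocks. ∎

**Proof of Theorem 1.** Here $\varepsilon_n=o(\sqrt{np})$. Fix a candidate with $G>G^*(\beta)\ge\kappa$, and put $m=G+q$. By (2), it suffices to find $G'<G$ with $\hat\ell(G',m-G')>\hat\ell(G,q)$.

If $m<m_0$, use Proposition 2(e). If $m\ge m_0$ and $\Pi(G,q)$ is empty, take $G'=1$ and compare parts (a) and (c).

Otherwise, let $\mathcal P$ attain the maximum in Proposition 2(b). If $|\mathcal P|<G$, take $G'=|\mathcal P|$. By part (c), this increases $2\hat\ell$ by at least $(0.3-o(1))\sqrt{np}$.

If $|\mathcal P|=G$, let $\mathcal P^\circ$ be $\beta$-optimal and take $G'=|\mathcal P^\circ|<G$. Lemma 1 gives $s(\mathcal P)\le s^\circ$. Hence $j(\mathcal P^\circ)\ge j(\mathcal P)\ge0$, which means that $\mathcal P^\circ\in\Pi(G',m-G')$. Moreover,
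$$
T_m(\mathcal P^\circ)-T_m(\mathcal P)=2\{s^\circ-s(\mathcal P)\}\sqrt{np}-\{r^\circ-r(\mathcal P)\}t\ge c(t+\sqrt{np}).
$$
For finite $\beta$, the inequality holds because $\mathcal P$ is not $\beta$-optimal. For $\beta=\infty$, it holds because $\mathcal P$ is not Cayley, so that $s(\mathcal P)<s^\circ$. Proposition 2(c) completes the proof. ∎

**Proof of Theorem 2.** The hypotheses give $c_n=o(n)$, so $c_n\rho=m(p+\xi)+o(n)$. All terms of size $\varepsilon_n$, and the error in (9), are $o(\xi)$. Since $\xi=o(n\Delta^2)$, Proposition 2(a) and (c) show that the true model beats every candidate with $\Pi(G,q)$ empty.

For the remaining candidates, substitute $m=K+q_0-s(\mathcal P)+j(\mathcal P)$. Up to a term common to all candidates,
$$
T_m(\mathcal P)-c_n\rho=s(\mathcal P)\xi-r(\mathcal P)t-j(\mathcal P)(\xi-2\sqrt{np})+o(\xi). \tag{15}
$$
Let $(G,q)$ be selected, and let $\mathcal P$ attain the maximum in Proposition 2(b). By part (c), the candidate $(|\mathcal P|,q_0+r(\mathcal P))$ achieves (15) with $j=0$. Since $\xi-2\sqrt{np}\ge c\xi$, the selected candidate must also have $j=0$. Thus $(G,q)=(|\mathcal P|,q_0+r(\mathcal P))$.

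Comparison with the candidates belonging to the other partitions shows that $\mathcal P$ maximizes $s\xi-rt$ up to $o(\xi)$. If $\gamma<\infty$, division by $t$ shows that $\mathcal P$ is eventually $\gamma$-optimal. If $\gamma=\infty$, then $\mathcal P$ maximizes $s$, so it is Cayley and $m=m_0$. Among such candidates, Proposition 2(d) and $n=o(t)$ force the smallest $q$, and hence $G=\kappa$. Every comparison above allows an error of $O(n)$. ∎

**Proof of the Corollary.** Part a follows from Theorem 1 and Lemma 1.

If $\beta<\infty$, then $p=O(n\log^2p)$, so $p/n=o(\sqrt{np})$. Theorem 2 therefore applies to (4), with $\gamma=(1+\epsilon/2)\beta$. This gives Part b.

The function $\gamma\mapsto\max_{\mathcal P}(\gamma s-r)$ is piecewise linear. Away from its finitely many breakpoints, the optimal pair $(r,s)$ is unique and locally constant. This gives Part c for finite $\beta$. If $\beta=\infty$, the AIC satisfies Theorem 2 with $\xi=p$ and $\gamma=\infty$. ∎

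**Proof of Theorem 3.** By (5), all penalties are $o(n\Delta^2)$, so Proposition 2(a) excludes candidates with $\Pi(G,q)$ empty. For the others, Proposition 2(b), (c) and (9) give
$$
2\hat\ell(G,q)-2\hat\ell(K,q_0)\le O(n+p)=o(p\log n).
$$
Any such candidate other than $(K,q_0)$ has either $q>q_0$, or $q=q_0$ and $G>K$. Its excess penalty is therefore
$$
\{G-K+(M+1)(q-q_0)\}p\log n+O(\log n)\ge(1-o(1))p\log n.\qquad∎
$$

**Proof of Proposition 1, Part a.** We use the original coordinates. By the EM inequality, $\tilde\vartheta$ maximizes the penalized expected complete-data log-likelihood formed from its own posterior weights. Let $n_g$ and $\bar{\mathbf x}_g$ be the corresponding weighted counts and means. Put $\delta_g=\bar{\mathbf x}_g-\tilde\mu_g$ and $\delta=\max_g\|\delta_g\|_\infty$.

Comparing $\tilde\mu_g$ with $\bar{\mathbf x}_g$ gives $\|\tilde\mu_g\|_1\le\|\bar{\mathbf x}_g\|_1\le2hp$, so $\|\delta_g\|_1\le4hp$. The first-order conditions are
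$$
\frac{n_g}{n\tilde\pi_g}=1+\lambda_n\|\tilde\mu_g\|_1-\lambda_n\sum_l\tilde\pi_l\|\tilde\mu_l\|_1\ge\frac12,\qquad\delta_g=\frac{n\tilde\pi_g}{n_g}\lambda_n\tilde\Sigma\eta_g,
$$
for some $\eta_g$ with $\|\eta_g\|_\infty\le1$.

Let $\Omega$ be the pooled weighted covariance matrix about the $\tilde\mu_g$. The optimal $\tilde\Sigma$ keeps the eigenvectors and the $q$ leading eigenvalues of $\Omega$, and replaces the other eigenvalues by their average $\tilde\psi$ (Tipping and Bishop, 1999). Hence $\tilde\Lambda\tilde\Lambda'\preceq\Omega$ and $\tilde\psi\le\operatorname{tr}\Omega/p$. From $\Omega_{jj}\le h^2+\sum_g(n_g/n)\delta_{gj}^2$ we obtain
$$
\sqrt{\Omega_{jj}}\le h+\delta,\qquad\sum_j\sqrt{\Omega_{jj}}\le(1+4M)hp,\qquad\tilde\psi\le4h(h+\delta).
$$
Consequently,
$$
\delta\le2\lambda_n\Big(\tilde\psi+\max_j\sqrt{\Omega_{jj}}\sum_l\sqrt{\Omega_{ll}}\Big)\le18Mh(h+\delta)=\frac{h+\delta}{3},
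$$
so $\delta\le h/2$. Every $\tilde\mu_{gj}$ thus lies in $[h/2,5h/2]$, and $\tilde\Sigma_{jj}\le Ch^2$. It follows that $\tilde\rho=\rho$ and that the last term of the LPBIC is $O(n)$.

Finally, an unpenalized EM step shows that $\hat\ell$ can be approached with means in the convex hull of the data. Such means incur a LASSO penalty of at most $2hn$. Hence $0\le\hat\ell-\ell(\tilde\vartheta)\le2hn$. ∎

**Proof of Proposition 1, Part b.** Take $\sigma=1$ and keep the original axes. Let $E=(e_{ij})$ be the noise matrix and put $F=(e_{ij}^2-1)$. An $n\times p$ matrix with independent centred entries and bounded fourth moments has expected operator norm $O(\sqrt n+\sqrt p)$ (Latała, 2005). Thus $\|E\|^2+\|F\|^2=O_P(n+p)$.

In an added model, bound the mixture density at each observation by its largest component density. Let $S$ be a nonempty set of observations assigned in this way to one component, with noise matrix $\Psi=\operatorname{diag}(\psi_j)$. Its contribution to the resulting lower bound on $-2\ell$ is at least
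$$
|S|p\log2\pi+|S|\log\det\Psi+\|(E_S+N)\Psi^{-1/2}\|_F^2,
$$
where $E_S$ consists of the rows indexed by $S$ and $N$ has bounded rank. Projecting away the column space of $N$ bounds the last term below by $\|E_S\Psi^{-1/2}\|_F^2-C\|E\|^2$.

Put $\tau_j=1/\psi_j-1$. The variance floor gives $\tau_j-\log(1+\tau_j)\ge c\tau_j^2$. Therefore
$$
|S|\log\det\Psi+\|E_S\Psi^{-1/2}\|_F^2-\|E_S\|_F^2\ge\sum_j\{c|S|\tau_j^2+\tau_j(F'\mathbf 1_S)_j\}\ge-C\|F\|^2.
$$
Every added model with at least $K$ components thus has
$$
\mathrm{BIC}\le-np\log2\pi-\|E\|_F^2-Kp\log n+O_P(n+p).
$$

Choose a partition $\mathcal P$ with $r/s=\gamma^*$. For $m\ge m_0$, we have $R_m\le\|E\|_F^2$, so the inequality $\log x\le x-1$ gives $A_m\ge-np\log2\pi-\|E\|_F^2$. By Proposition 2(c), the BIC of the CCC candidate $(|\mathcal P|,r)$ exceeds the preceding bound by at least
$$
sp\log n-rt-o_P(p\log n).
$$
This is positive with probability tending to one, because $\gamma>\gamma^*$. The original candidates with $G\ge K$ are excluded by Theorem 2. ∎
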